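# ON THE MAXIMAL ORDER OF CONVERGENCE OF SEQUENTIAL UNCONSTRAINED MINIMIZATION TECHNIQUES

Claude

*Autonomous unpublished manuscript*

*Summary.* — We consider all deterministic sequential unconstrained minimization techniques that choose their penalty terms from function values and first derivatives at the earlier iterates. The penalty terms are convex and smooth near the origin, with a curvature growing less than doubly exponentially. Let $t_m>1$ solve $t^{m+1}=t^m+1$. For regular convex programs with $m\ge2$ constraints and locally Lipschitz second derivatives, the best R-order that such a technique can guarantee lies between $t_m$ and $t_{m-1}$. It therefore equals $1+(\ln m-\ln\ln m+o(1))/m$. For analytic data the same formula holds with $O(1)$ in place of $o(1)$. For systems of $m$ equations with Lipschitz derivative, the secant order $t_m$ is exactly maximal among deterministic methods with one evaluation per step and unlimited memory. For programs with two constraints, bounded matrix penalties exceed the secant order.

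## 1. INTRODUCTION

Penalty and multiplier methods replace a convex program

$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in R^n,\quad \underline f(x):=(f_1(x),\dots,f_m(x))^T\le0\tag{1}$$

by auxiliary problems

$$f_0(x)+e_k(\underline f(x))\to\min!\quad\text{s.t.}\quad x\in R^n.\tag{2}$$

Grossmann and Kaplan [7] estimate the speed of such methods through the optimal value function $\chi(v)=\inf\{f_0(x)\mid \underline f(x)\le v\}$. For several penalty terms they bound the gap

$$\Delta_k=\chi(0)+e_k(0)-\inf_x\{f_0(x)+e_k(\underline f(x))\}.$$

They close by observing that the information on $\chi$ delivered by (2) leads to superlinearly convergent updating rules. Here we ask how fast any such rule can be.

On regular problems the quadratic penalty method with parameter $r$ has error $O(1/r)$ (Poljak [12]). The multiplier method with fixed penalty converges linearly, and second derivatives allow a quadratically convergent update (see [1]). Without them one can use the secant method of Bittner [2] and Wolfe [15]. Its order is $t_m$ if the points stay in general position (see [10]), and safeguarded versions are given by Polak [11] and Gragg/Stewart [6]. Brent [3] compares further methods whose orders per evaluation are $1+O((\ln m)/m)$.

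In the opposite direction, Brent/Winograd/Wolfe [4] prove that function values cannot yield an order above 2 for one equation, whatever memory is used. The multivariate maximality results of Woźniakowski [16] and Jankowska [8] concern stationary methods with a fixed amount of memory. The lower bounds of Nemirovsky/Yudin [9] for smooth strongly convex minimization need a dimension that grows with the number of steps. We know of no earlier bound on the order that allows unlimited memory and tends to 1 as $m$ grows.

We call (1) *regular* if the $f_i$ are convex with locally Lipschitz second derivatives, and if a solution $x^*$ with multiplier $u^*$ satisfies linear independence of the active gradients, strict complementarity and the second order sufficient condition.

A lower semicontinuous convex function $e:R^m\to R\cup\{+\infty\}$ has the *curvature bound* $R\ge1$ if it is finite with $R$-Lipschitz gradient on the ball $\|v\|<1/R$. This includes the functions (25) with $p\ge2$, (31) and (33) of [7], ordinary and augmented Lagrangians with scalar or matrix penalties, and modified barriers. It excludes pure barriers and exact penalties. We study the following scheme:

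*step 1*: Choose $e_1$ with a curvature bound $R_1$, and put $k:=1$.

*step 2*: Find a solution $x^k$ of (2). Record $x^k$, $f_i(x^k)$ and $\nabla f_i(x^k)$ for $i=0,\dots,m$.

*step 3*: From all records choose $e_{k+1}$ with a curvature bound $R_{k+1}$. Increase $k$ and return to step 2.

A *rule* is any deterministic way of making these choices. Its memory and its cost are unrestricted. The *order* of $\{x^k\}$ is $\liminf_k(-\ln\|x^k-x^*\|)^{1/k}$ if $x^k\to x^*$, and 1 otherwise. A rule is *moderate* if $\limsup_k(\ln R_k)^{1/k}\le1$ on every problem under consideration. Bounded and geometrically growing penalties are moderate.

Let $\rho_m$ be the supremum of the orders that a moderate rule can guarantee on all regular problems with $m$ constraints. Define $\rho_m^\omega$ in the same way for regular problems with real analytic data. For $m\ge2$ we prove

$$t_m\le\rho_m\le t_{m-1},\qquad t_m\le\rho_m^\omega\le s_m,\tag{3}$$

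where $s_m>1$ solves $s^m=s^{m-1}+4$. For example, $1.184<\rho_{10}<1.198$.

The hard problems are built by adding perturbations that are invisible at the earlier iterates, a classical device (see [4, 9, 14]). The new point is the quantity we keep large: the distance from the optimal multiplier to a hyperplane through the last $m$ multiplier estimates.

## 2. DUALITY AND A PERTURBATION LEMMA

Let $\Psi$ be the set of all $\psi\in C^3(R^m)$ with $\|\nabla^2\psi-I\|\le\frac12$ and $\|D^3\psi\|\le1$ everywhere. To $\psi\in\Psi$, with minimizer $z$, we assign the problem

$$P(\psi):\qquad f_0(x):=\max_u\{-u^Tx-\psi(u)\}\to\min!\quad\text{s.t.}\quad x\in R^m,\ x\le0.$$

Its dual function is $-\psi$, and $\nabla f_0(x)=-u$ is equivalent to $x=-\nabla\psi(u)$. Hence $f_0\in C^3$, $\nabla^2f_0\succeq\frac12I$, and $f_0$ is real analytic if $\psi$ is. If $z>0$, then $P(\psi)$ is regular with $x^*=0$ and $u^*=z$.

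**LEMMA 1:** *Let $\psi\in\Psi$ and let $e$ have a curvature bound. The auxiliary problem for $P(\psi)$ has the unique solution $x=-\nabla\psi(w)$, where $w=w(\psi,e)$ is the unique point with*

$$w\in\partial e(-\nabla\psi(w)).\tag{4}$$

*Suppose a rule generates $u^j=w(\psi,e_j)$, $j=1,\dots,k$, on $P(\psi)$. If $\tilde\psi\in\Psi$ has the same values and gradients as $\psi$ at these points, then on $P(\tilde\psi)$ the rule generates the same $u^1,\dots,u^k$, $e_{k+1}$ and $R_{k+1}$.*

*Proof:* The function $f_0+e$ is strongly convex, and (4) is its optimality condition. Both (4) and the records $x=-\nabla\psi(w)$, $f_0(x)=-w^Tx-\psi(w)$, $\nabla f_0(x)=-w$ involve only the value and gradient of $\psi$ at $w$. Induction on $j$ gives the second assertion. ■

A perturbation of $\psi$ moves both the minimizer $z$ and the next point $w$. The following lemma shows that the curvature bound keeps $w$ from following $z$ exactly.

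**LEMMA 2:** *Let $\psi\in\Psi$ have the minimizer $z$, let $e$ have the curvature bound $R$, and put $w=w(\psi,e)$ and $\varepsilon=1/(200R)$. Let $p,r\in(0,1]$ and $0<\theta\le\varepsilon\min\{p,r\}$. Let $\alpha,\eta$ be affine and $Q\in C^3$, with*

$$\alpha(z)=Q(z)=1,\qquad\|\nabla\alpha\|\le1/p,\qquad\eta(u)=\nu^T(u-z),\quad\|\nu\|=1.$$

*Put $g=\theta\alpha\eta Q$. Assume that $\psi+g\in\Psi$ and that one of the following conditions holds:*

*(a) $w(\psi+g,e)=w$;*

*(b) $w$ lies in the ball $\|u-z\|\le\varepsilon r$, and $\|\nabla Q\|\le1/r$ on this ball.*

*Then there are $\tilde\psi\in\{\psi,\psi+g\}$ and a linear combination $\lambda$ of $\alpha$ and $\eta$ such that the minimizer $\tilde z$ of $\tilde\psi$ and $\tilde w=w(\tilde\psi,e)$ satisfy*

$$\|\nabla\lambda\|\le1,\qquad\lambda(\tilde w)=0,\qquad|\lambda(\tilde z)|\ge\varepsilon\theta/2,\qquad\|\tilde z-z\|\le2\theta.$$

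*Proof:* If $\alpha(w)=0$, take $\tilde\psi=\psi$ and $\lambda=p\alpha$. Otherwise put $\xi=\eta(w)/\alpha(w)$. If $|\xi|\ge\varepsilon\theta$, take $\tilde\psi=\psi$ and $\lambda=(\eta-\xi\alpha)/(1+|\xi|/p)$. Then $|\lambda(z)|\ge\frac12\min\{|\xi|,p\}\ge\varepsilon\theta/2$.

Now let $|\xi|<\varepsilon\theta$ and take $\tilde\psi=\psi+g$. Since $\nabla\tilde\psi(z)=\theta\nu$, we have $\tilde z-z=-\theta H^{-1}\nu$, where $H$ is the mean of $\nabla^2\tilde\psi$ over $[z,\tilde z]$. With $\kappa=\nu^TH^{-1}\nu\in[\frac12,2]$ this gives

$$\|\tilde z-z\|\le2\theta,\qquad\eta(\tilde z)=-\theta\kappa,\qquad|\alpha(\tilde z)|\le1+2\varepsilon.\tag{5}$$

We claim that $\alpha(\tilde w)\ne0$ and that $\tilde\xi=\eta(\tilde w)/\alpha(\tilde w)$ satisfies

$$|\tilde\xi|\le\theta\,\frac{\kappa-15\varepsilon}{1-3\varepsilon}.\tag{6}$$

In case (a) this holds because $\tilde\xi=\xi$.

In case (b) we have $|Q(w)-1|\le\varepsilon$ and $|\alpha(w)|\le1+\varepsilon r/p$. Write $b:=\nabla g(w)=\theta\alpha(w)(\nu+\omega)$, where

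$$\omega=(Q(w)-1)\nu+\xi\,[Q(w)\nabla\alpha+\alpha(w)\nabla Q(w)].$$

Then $\|\omega\|\le\varepsilon+\varepsilon\theta(3/p+1/r)\le2\varepsilon$. Put $\delta=\tilde w-w$, $x=-\nabla\psi(w)$ and $\tilde x=-\nabla\tilde\psi(\tilde w)$. If $\tilde H$ is the mean of $\nabla^2\tilde\psi$ over $[w,\tilde w]$, then

$$\tilde x-x=-b-\tilde H\delta.\tag{7}$$

By (4) and the monotonicity of $\partial e$ we have $\delta^T(\tilde x-x)\ge0$. Hence

$$\|\delta\|\le2\|b\|\le3\theta|\alpha(w)|\le4\varepsilon.\tag{8}$$

Thus $w$ and $\tilde w$ lie within $5\varepsilon$ of $z$, and $\tilde z$ lies within $2\varepsilon$. Consequently $\|\tilde H-H\|\le7\varepsilon$ and $\|x\|,\|\tilde x\|\le14\varepsilon<1/R$.

On the ball of radius $1/R$ the curvature bound applies. Mollifying $e$ and passing to the limit, we get $\delta=\nabla e(\tilde x)-\nabla e(x)=G(\tilde x-x)$ with a symmetric matrix $0\preceq G\preceq RI$. Therefore $\delta^T(\tilde x-x)\ge\|\delta\|^2/R$, and (7) yields

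$$-\delta^Tb\ge\delta^T(\tilde H+R^{-1}I)\delta\ge\Big(1+\frac1{4R}\Big)\delta^TH\delta.$$

Two applications of the Cauchy–Schwarz inequality give

$$|\nu^T\delta|\le\frac{\sqrt\kappa\,\sqrt{b^TH^{-1}b}}{1+1/(4R)}\le\theta|\alpha(w)|\Big(\kappa-\frac{\kappa}{4R+1}+4\varepsilon\Big)\le\theta|\alpha(w)|(\kappa-16\varepsilon).$$

Hence $|\eta(\tilde w)|\le\theta|\alpha(w)|(\kappa-15\varepsilon)$. By (8) we also have $|\alpha(\tilde w)|\ge(1-3\varepsilon)|\alpha(w)|$. This proves (6).

Finally take $\lambda=\frac12(\eta-\tilde\xi\alpha)$. It vanishes at $\tilde w$, and $\|\nabla\lambda\|\le\frac12(1+3\varepsilon)\le1$. Since $(1+2\varepsilon)/(1-3\varepsilon)\le1+6\varepsilon$, (5) and (6) give $|\tilde\xi\alpha(\tilde z)|\le\theta(\kappa-3\varepsilon)$. Thus $|\lambda(\tilde z)|\ge\frac32\varepsilon\theta$. ■

## 3. LOWER BOUNDS FOR ARBITRARY UPDATING RULES

Put $\psi_0(u)=\frac12\|u-z_0\|^2$ with $z_0=(1,\dots,1)^T$, and $\|g\|_l=\max_{0\le i\le l}\sup_u\|D^ig(u)\|$. The letter $c$ denotes sufficiently small positive constants depending only on $m$.

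**THEOREM 1:** *Let $m\ge2$, $\gamma\in(0,\frac12]$ and $t=t_{m-1}$. There is a constant $C=C(m,\gamma)$ with the following property. For every rule there is $\psi\in\Psi$ with $\|\psi-\psi_0\|_3\le\gamma$ such that $P(\psi)$ is regular and, on this problem,*

$$\min\big\{\|x^k-x^*\|,\ \|u^k-u^*\|,\ \sqrt{\Delta_k}\big\}\ \ge\ \exp\Big(-Ct^k-3\sum_{j=1}^kt^{k-j}\ln R_j\Big)\quad\text{for all }k\ge1.\tag{9}$$

*Proof:* Put $\lambda_j\equiv1$ and $p_j=\frac12$ for $j\le0$. For $k\ge1$ we construct functions $\psi_k\in\Psi$ with minimizers $z_k$, points $u^k$, affine functions $\lambda_k$ and numbers $p_k>0$ with the following properties.

(i) On $P(\psi_k)$ the rule generates $u^1,\dots,u^k$. The difference $\psi_k-\psi_{k-1}$ vanishes with its gradient at $u^1,\dots,u^{k-1}$, and $\|\psi_k-\psi_{k-1}\|_3\le\gamma2^{-k}$.

(ii) $\|\nabla\lambda_k\|\le1$, $|\lambda_k(z_k)|\ge2p_k$, and $\lambda_k(u^j)=0$ for $k-m<j\le k$.

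(iii) $\|z_k-z_{k-1}\|\le p_{k-1}/2$ and $p_k\le p_{k-1}/2$.

Conditions on points $u^j$ with $j\le0$ are void. By (iii) we have $\|z_l-z_j\|\le p_j$ for $l\ge j\ge0$. With (ii) this implies

$$\|u^j-z_l\|\ge|\lambda_j(z_l)|\ge p_j\qquad\text{for }l\ge j\ge1.\tag{10}$$

*The induction step.* Suppose the construction has reached $k\ge0$. Then $e_{k+1}$ and $R_{k+1}$ are determined. We apply lemma 2 to $\psi_k$ and $e_{k+1}$ with

$$z=z_k,\qquad p=p_k,\qquad\alpha=\lambda_k/\lambda_k(z).$$

For $\nu$ we take a unit vector orthogonal to the at most $m-1$ vectors $u^j-z$ with $k-m+2\le j\le k$. Both $\alpha$ and $\eta$ vanish at these $u^j$, so $g$ vanishes there with its gradient. By (10), all earlier points have distance at least $q:=p_{k-m+1}\ge p$ from $z$.

Fix $\zeta\in C^\infty(R^m)$ with $\zeta(u)=1$ for $\|u\|\le\frac12$ and $\zeta(u)=0$ for $\|u\|\ge1$. Put $r=q$ and

$$Q(u)=\zeta\Big(\frac{u-z}{\varrho}\Big),\qquad\varrho=\begin{cases}q,&\text{if }\|w-z\|\le\varepsilon q,\\ \varepsilon q,&\text{otherwise.}\end{cases}$$

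Then $g$ vanishes with its gradient at all of $u^1,\dots,u^k$. In the first case (b) holds. In the second case $\nabla g(w)=0$, so (4) gives (a).

On the support of $Q$ we have $|\eta|\le\varrho$, and both $|\alpha|$ and $\varrho\|\nabla\alpha\|$ are at most $2q/p$. By the product rule, $\|D^ig\|\le\text{const}\cdot\theta(q/p)\varrho^{1-i}$ for $i\le3$. Hence $\|g\|_3\le\text{const}\cdot\theta/(\varepsilon^2pq)$. We choose

$$\theta=c\,\gamma\,2^{-k}\varepsilon^2pq.$$

Then $\theta\le\varepsilon\min\{p,r\}$ and $\|g\|_3\le\gamma2^{-k-1}$. In particular $\psi_k+g\in\Psi$. With the objects from lemma 2 put

$$\psi_{k+1}=\tilde\psi,\qquad u^{k+1}=\tilde w,\qquad\lambda_{k+1}=\lambda,\qquad p_{k+1}=\varepsilon\theta/4.$$

Lemma 1 gives (i), and lemma 2 gives (ii) and (iii).

*The limit.* The $\psi_k$ converge in $\|\cdot\|_3$ to some $\psi\in\Psi$ with $\|\psi-\psi_0\|_3\le\gamma$. Its minimizer $u^*=\lim z_k$ satisfies $\|u^*-z_0\|\le\frac12$, so $P(\psi)$ is regular. By (i) and lemma 1, the rule generates the whole sequence $\{u^k\}$ on $P(\psi)$. From (10), $x^k=-\nabla\psi(u^k)$ and the strong convexity of $f_0+e_k$ we obtain

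$$\|u^k-u^*\|\ge p_k,\qquad\|x^k-x^*\|\ge p_k/2,\qquad\Delta_k\ge\|x^k\|^2/4.$$

*The recursion.* It remains to bound $a_k=-\ln p_k$. If $c_i,b_k\ge0$ and $\sum_ic_it^{-i}\le1$, then

$$a_k\le\sum_{i=1}^{k-1}c_ia_{k-i}+b_k\ \ (k\ge1)\qquad\text{implies}\qquad a_k\le B_k:=\sum_{j=1}^kt^{k-j}b_j.\tag{11}$$

This follows by induction from $B_{k-i}\le t^{1-i}B_{k-1}$ and $B_k=tB_{k-1}+b_k$. Our construction gives

$$a_{k+1}\le a_k+a_{k-m+1}+\text{const}\cdot(k+1)+3\ln R_{k+1}.$$

Terms with nonpositive index are absorbed by the constant. Since $t^{-1}+t^{-m}=1$ and $\sum_jj\,t^{-j}<\infty$, (11) proves (9). ■

Cut-off functions are not available for analytic data. There we let the hyperplanes of the earlier steps take over their role, each of them removing $m$ points at once.

**THEOREM 2:** *With $t=s_m$ in place of $t_{m-1}$, theorem 1 holds with an entire function $\psi$, and hence with a real analytic objective $f_0$.*

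*Proof:* We change only the choice of $r$, $Q$ and $\theta$ in the induction step. Put $r=q/(4k+4)$ and

$$J=\{j\mid1\le j\le k-m+1,\ \ j\equiv k\text{ or }j\equiv k+1\pmod m\},$$

$$Q(u)=\exp\big(-(u-z)^T(u-z)\big)\,\beta(u)^2\prod_{j\in J}\frac{\lambda_j(u)}{\lambda_j(z)}.$$

Here $\beta\equiv1$ if $\|w-z\|\le\varepsilon r$, and $\beta(u)=1-(w-z)^T(u-z)/\|w-z\|^2$ otherwise.

Each of $u^1,\dots,u^k$ is a zero of one of the factors $\alpha,\lambda_{k-m},\lambda_{k-2m},\dots$ It is also a zero of one of the factors $\eta,\lambda_{k+1-m},\lambda_{k+1-2m},\dots$ Thus $g$ vanishes there with its gradient.

If $\beta\not\equiv1$, then $\nabla g(w)=0$ and (a) holds. Let $\beta\equiv1$. By (10), each of the at most $k$ quotients in $Q$ has a gradient of norm at most $1/q$. On the ball $\|u-z\|\le r$ any product of them is bounded by $(1+r/q)^k<2$. The Gaussian factor and its gradient are bounded by 1. So $\|\nabla Q\|\le2(k+1)/q\le1/r$ on this ball, and (b) holds.

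Put $L=p^{-1}(\varepsilon r)^{-2}\prod_{j\in J}p_j^{-1}$ and $N=k+4$. For $u\in\mathbb C^m$ let $\sigma_1=\|\operatorname{Re}u-z\|$ and $\sigma_2=\|\operatorname{Im}u\|$. As $g$ has at most $N$ affine factors,

$$|g(u)|\le\theta L(1+\sigma_1+\sigma_2)^N\exp(\sigma_2^2-\sigma_1^2)\le\theta L\exp(N^2+2\sigma_2^2).\tag{12}$$

We choose $\theta=c\gamma2^{-k}\exp(-N^2)/L$, which is at most $\varepsilon\min\{p,r\}$. By (12) and Cauchy's estimates, $\|g\|_3\le\gamma2^{-k-1}$. By (12) again, the $\psi_k$ converge locally uniformly on $\mathbb C^m$, so $\psi$ is entire.

The recursion now reads

$$a_{k+1}\le a_k+2a_{k-m+1}+\sum_{j\in J}a_j+\text{const}\cdot(k+1)^2+3\ln R_{k+1}.$$

For $t=s_m$ its coefficients satisfy

$$\sum_ic_it^{-i}=\frac{t^{m-1}+1}{t^m-1}+\frac2{t^m}\le\frac{t^{m-1}+3}{t^m-1}=1,$$

and (11) completes the proof. ■

*Remarks:* Since $\gamma$ may be arbitrarily small, accurate initial estimates of $u^*$ and of the dual Hessian do not improve the order.

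If $\ln R_k=O(\sigma^k)$ with $\sigma>1$, then theorem 1 bounds the order by $\max\{\sigma,t_{m-1}\}$. The pure quadratic penalty method with parameters $\exp(\sigma^k)$ has order at least $\sigma$ on regular problems [12]. Thus for $\sigma\ge t_{m-1}$ no rule with this growth guarantees a higher order than the pure penalty method.

For $e_k(v)=y^{kT}v$ we have $u^k=y^k$, and step 2 evaluates $\psi$ and $\nabla\psi$ at a freely chosen point. So both theorems apply to every deterministic method for strongly convex minimization in $R^m$ that uses one value and one gradient per step. Here (a) always holds and $\beta$ can be omitted, which replaces the constant 4 in the definition of $s_m$ by 2.

## 4. UPDATING RULES WITH BOUNDED PENALTIES

For $y\in R^m$ let $x(y)$ solve (2) with the augmented Lagrangian term

$$e(v)=\tfrac12\sum_{i=1}^m\big(\max{}^2\{0,y_i+v_i\}-y_i^2\big),\tag{13}$$

whose curvature bound is 1. On a regular problem $x(y)$ exists, because the $f_i$ have no common direction of recession. Put $F(y)=y-\max\{0,y+\underline f(x(y))\}$.

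By Rockafellar [13], $y\mapsto y-F(y)$ is the proximal map of the negative dual function. Thus $F$ is the gradient of a convex function with the unique minimizer $u^*$, and the *basic iteration* $y\leftarrow y-F(y)$ converges to $u^*$.

Let the matrix $A$ have the active gradients at $x^*$ as columns. The Hessian $K$ of the auxiliary function at $(x^*,u^*)$ is the Hessian of the Lagrangian plus $AA^T$, and so is positive definite. By the implicit function theorem, $x(\cdot)$ and $F$ have Lipschitz derivatives near $u^*$, and $F'(u^*)=\operatorname{diag}(A^TK^{-1}A,I)$ is positive definite. Together with convexity this gives

$$\|y-u^*\|+\|x(y)-x^*\|=O(\|F(y)\|)\qquad\text{as }F(y)\to0.\tag{14}$$

The order in the next theorem is the classical one, and coordinate displacements with a safeguard appear in [11]. We give a proof because we need one auxiliary problem per step and no assumption on the position of the points.

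**THEOREM 3:** *There is a rule using only the functions (13) whose order is at least $t_m$ on every regular problem with $m$ constraints.*

*Proof:* Let $t=t_m$, and let $d_0,d_1,\dots$ run cyclically through the coordinate vectors. The rule performs *trials* with $h=\frac12,\frac14,\dots$ Put $h_k=h^{1+t^k}$, so that

$$h_kh_{k-m}=h\,h_{k+1},\qquad h_{k+1}\le h^{t-1}h_k.$$

A trial resumes the basic iteration until a point $\bar y$ with $\|F(\bar y)\|\le h\,h_m$ is found. It then evaluates $F$ at $y^k=c^k+h_kd_k$ for $k=0,1,\dots$ Here $c^0=\dots=c^m=\bar y$, and for $k\ge m$ the point $c^{k+1}$ is the zero of the affine interpolant of $F$ at $y^{k-m},\dots,y^k$. The trial is abandoned if this zero is not uniquely defined or if $\|F(y^k)\|>h^{t^k}$.

By (14), a trial that is never abandoned has order at least $t$. It suffices to show that no trial with small $h$ is abandoned.

We prove $\|c^k-u^*\|\le\sqrt h\,h_k$ by induction. For $k\le m$ this follows from (14). Suppose it holds up to some $k\ge m$. Then for $k-m\le j<k$ the vectors $(y^j-y^k)/h_j$ tend to $d_j$ as $h\to0$, uniformly in $k$. So the interpolant exists. Its matrix $B$ satisfies $(B-F'(u^*))(y^j-y^k)=O(h_j^2)$, and therefore $B=F'(u^*)+O(h_{k-m})$. It follows that

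$$c^{k+1}-u^*=B^{-1}\big[B(y^k-u^*)-F(y^k)\big]=O(h_{k-m}h_k)=O(h\,h_{k+1}),$$

with constants independent of $h$ and $k$. This completes the induction for small $h$. Finally $F(y^k)=O(h_k)$, so every test is passed. ■

**COROLLARY:** *For $m\ge2$ the inequalities (3) hold. As $m\to\infty$,*

$$\rho_m=1+\frac{\ln m-\ln\ln m+o(1)}m,\qquad\rho^\omega_m=1+\frac{\ln m-\ln\ln m+O(1)}m.$$

*Proof:* For a moderate rule the sum in (9) is $O(t^k)$, so theorems 1–3 give (3). Let $t^l(t-1)=a$ with $a\in\{1,4\}$, and put $\sigma=l\ln t$. Then $\sigma\exp\sigma\le al$, so $\sigma=O(\ln l)$ and $\sigma\exp\sigma=al(1+o(1))$. Hence $\sigma=\ln l-\ln\ln l+\ln a+o(1)$. Now take $l=m$ and $l=m-1$. ■

One might expect $\rho_m=t_m$. This fails for $m=2$, where $t_2=1.4655\ldots$ The reason is that the Hessian of $\chi$ is symmetric, and a matrix penalty can then steer the main part of the error.

**THEOREM 4:** *There is a rule that has bounded $R_k$ and order greater than $1.48$ on every regular problem with two constraints. In particular $\rho_2>t_2$.*

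*Proof:* We again use trials with $h\to0$, taking three kinds in turn. The first two are the trials of theorem 3 with $m=1$, restricted to the $i$-th coordinate axis ($i=1,2$). They start from the projection of $\bar y$, interpolate $F_i$, and test the whole vector $F$. If never abandoned, they have order at least $t_1>1.6$. If a constraint is inactive, then $u^*$ lies on an axis, and one of them succeeds for small $h$.

The third kind is designed for two active constraints. By the standard sensitivity theorem for regular problems (see [5]), the solution and the multiplier of (1) have Lipschitz derivatives with respect to the right hand side $v$ near 0. In particular $D:=\nabla\chi$ satisfies $D(v)=D(0)+Hv+O(\|v\|^2)$ with a symmetric matrix $H$.

Given an affine model $M$ of $D$, a symmetric matrix $G\succeq I$ and a target $\bar v$, we *aim at* $\bar v$ by using

$$e(v)=\min_{v'\ge v}\{y^Tv'+\tfrac12v'^TGv'\},\qquad y=-M(\bar v)-G\bar v.$$

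This function has the curvature bound $\|G\|$. For small $\bar v$, the minimizer $v^+$ of $\chi(v)+y^Tv+\frac12v^TGv$ satisfies

$$\|v^+-\bar v\|\le\|(D-M)(\bar v)\|\tag{15}$$

by strong convexity. If $v^+$ is small, then $v^+=\underline f(x^k)$, and we learn $D(v^+)=-y-Gv^+$.

Put $S=2.195$, and let $\perp$ denote rotation by a right angle. Three points form a *$\vartheta$-configuration* if, with $a=v^1/\|v^1\|$,

$$\|v^1\|\sim\vartheta,\qquad a^Tv^2\sim\vartheta^{4/3},\qquad(a^\perp)^Tv^2\sim\vartheta^{8/5},\qquad v^3\sim\vartheta^Sa^\perp.$$

Here $\sim$ allows a relative error of $1/100$. We show that, for small $\vartheta$, two auxiliary problems produce a $\vartheta^S$-configuration $v^3,v^4,v^5$.

*First problem.* Let $d=(v^2-v^3)/\|v^2-v^3\|$, and let $B$ be the matrix of the affine interpolant of $D$ at $v^1,v^2,v^3$. Then $(B-H)d=O(\vartheta^{4/3})$. The component of $v^1-v^3$ along $d^\perp$ has exact order $\vartheta^{19/15}$. Since $(B-H)(v^1-v^3)=O(\vartheta^2)$, we get $(B-H)d^\perp=O(\vartheta^{11/15})$.

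Let $\hat H$ be the symmetric matrix with $\hat Hd=Bd$ and $(d^\perp)^T\hat Hd^\perp=(d^\perp)^TBd^\perp$. By the symmetry of $H$, the model $M(v)=D(v^3)+\hat H(v-v^3)$ satisfies

$$(D-M)(v)=O(\vartheta^{S+11/15})\,d^\perp+O(\vartheta^{S+4/3})\qquad\text{for }v=O(\vartheta^S).\tag{16}$$

Put $b=v^3/\|v^3\|$, which is close to $d^\perp$, and define $G$ by

$$\hat H+G=(2\|\hat H\|+2)\big(I-bb^T+d^\perp(d^\perp)^T\big).$$

Then $G\succeq I$, the matrices $G$ and $(\hat H+G)^{-1}$ are bounded, and $(\hat H+G)^{-1}d^\perp$ is parallel to $b$. We aim at $\bar v=\vartheta^{4S/3}b+\vartheta^{8S/5}b^\perp$. The result $v^4$ satisfies $(\hat H+G)(v^4-\bar v)=-(D-M)(v^4)$. By (15) and (16),

$$v^4-\bar v=O(\vartheta^{S+11/15})\,b+O(\vartheta^{S+4/3}).$$

Since $S+\frac{11}{15}>\frac43S$ and $S+\frac43>\frac85S$, the point $v^4$ has the required position.

*Second problem.* Write $v^4=\mu_1v^3+\mu_2v^2$. Then $\mu_1=O(\vartheta^{S/3})$ and $\mu_2=O(\vartheta^{8S/5-4/3})$. Hence

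$$\hat D:=\frac{D(v^4)-\mu_1D(v^3)-\mu_2D(v^2)}{1-\mu_1-\mu_2}=D(0)+O\big(\vartheta^{7S/3}+\vartheta^{8S/5+4/3}\big).$$

Both exponents exceed $S^2$. We aim at $\vartheta^{S^2}b^\perp$ with $M(v)=\hat D+\hat Hv$ and $G=I$. By (15) the result is $v^5\sim\vartheta^{S^2}b^\perp$.

*Start and safeguard.* A trial resumes the basic iteration until $\|F(\bar y)\|\le h^3$, and uses (13) at $\bar y$, $\bar y+h^3d_0$ and $\bar y+h^3d_1$. As $F'(u^*)$ is nonsingular, interpolation of $D$ at the three resulting points gives a model with error $O(h^6+h^3\|v\|+\|v\|^2)$. By (15), three further problems with $G=I$ produce an $h$-configuration. The two steps above are then repeated with $\vartheta=h,h^S,h^{S^2},\dots$

The trial is abandoned if an operation is undefined, if $I\preceq G\preceq I/h$ fails, or if one of the two steps gives $\|\underline f(x^k)\|>\vartheta$. With two active constraints and small $h$ this never happens.

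Finally, consider any trial of this kind that is never abandoned. Each $x^k$ solves (1) with right hand side $\underline f(x^k)$, because $e$ is nondecreasing. Hence $\|x^k-x^*\|=O(\vartheta)$, and the order is at least $\sqrt S>1.48$. ■

## 5. SYSTEMS OF EQUATIONS

Without symmetry the construction of chapter 3 gives an exact answer. Let $\Phi$ be the set of maps $F:R^m\to R^m$ with Lipschitz derivative and $\|F'-I\|\le\frac12$. Each has a unique zero $u^*$. A *method* chooses $u^{k+1}$ deterministically from the vectors $F(u^1),\dots,F(u^k)$.

**THEOREM 5:** *Let $m\ge1$. There is $C=C(m)$ such that for every method some $F\in\Phi$ gives*

$$\|u^k-u^*\|\ge\exp(-Ct_m^k)\qquad\text{for all }k.$$

*Some entire $F\in\Phi$ gives the same bound with $t_{m-1}$ in place of $t_m$, where $t_0=2$. The maximal order that a method can guarantee on $\Phi$ is exactly $t_m$.*

*Proof:* Starting from $F_0(u)=u-z_0$, we construct maps $F_k$ with zeros $z_k$, keeping properties (ii) and (iii) of the proof of theorem 1. At stage $k$ the point $u^{k+1}$ is already determined. Choose an affine function $\lambda_{k+1}$ with unit gradient $\nu$ that vanishes at $u^{k-m+2},\dots,u^{k+1}$ and satisfies $\lambda_{k+1}(z_k)\ge0$. With $\alpha=\lambda_k/\lambda_k(z_k)$ put

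$$F_{k+1}=F_k-\theta\alpha Q\nu,\qquad Q(u)=\zeta\big((u-z_k)/p_{k-m}\big),\qquad\theta=c\,2^{-k}p_kp_{k-m}.$$

The factor $\alpha$ vanishes at $u^{k-m+1},\dots,u^k$, and by (10) the factor $Q$ vanishes at the earlier points. The product rule gives $\|F_{k+1}-F_k\|_2\le2^{-k-2}$.

Moreover $z_{k+1}-z_k=\theta d$, where $Hd=\nu$ for a mean Jacobian $H$ of $F_{k+1}$. Since $\|H-I\|\le\frac12$, we have $\frac12\le\|d\|\le2$ and $\nu^Td\ge\frac12\|d\|^2\ge\frac18$. So (ii) and (iii) hold with $p_{k+1}=\theta/16$.

The limit $F$ belongs to $\Phi$, produces the points $u^k$, and satisfies $\|u^k-u^*\|\ge p_k$. The recursion is $a_{k+1}\le a_k+a_{k-m}+\text{const}\cdot(k+1)$, and (11) applies with $t=t_m$.

For an entire map take $Q$ as in theorem 2, with $\beta\equiv1$ and with $J$ consisting of the positive numbers among $k-m,k-2m,\dots$ Choose $\theta=c\,2^{-k}\exp(-(k+4)^2)\,p_k\prod_{j\in J}p_j$. Convergence follows as in (12). Now $\sum_ic_it^{-i}=t^{m-1}/(t^m-1)$, which equals 1 for $t=t_{m-1}$.

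On $\Phi$ the basic iteration $u\leftarrow u-F(u)$ is a contraction, so the trials of theorem 3 attain the order $t_m$. ■

For $m=1$ the entire case recovers the bound 2 of [4].

## 6. CONCLUDING REMARKS

From $t_m^{-1}+t_m^{-m-1}=1$ one obtains $t_{m-1}<t_m^{1+1/m}$. In the worst case and at high accuracy, a moderate rule can therefore save at most the fraction $1/(m+1)$ of the auxiliary problems that the secant rule needs. Theorem 4 shows that a saving does occur for $m=2$. We have not determined the exact values of $\rho_m$ and $\rho_m^\omega$ within the intervals (3).

The lower bounds concern the information recorded in step 2, which includes the solutions of the comparison problems of [7]. They do not cover rules that use second derivatives or data gathered during the inner minimization, nor the methods of centers, whose auxiliary functions are not of the form (2). Likewise, theorem 5 counts evaluations of the whole vector $F$, and does not cover the componentwise evaluations studied in [3].
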